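\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\W}{\mathcal W}
\newcommand{\ex}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Optimal Learning Rates for Stochastic Optimization without Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast learning rates for nonconvex stochastic optimization usually rest on the Polyak--{\L}ojasiewicz (PL) condition, which fails in simple overparameterized models. This paper removes the curvature condition. The rate is then $n^{-1/(2-\theta)}$, where $\theta$ is the Bernstein exponent of the loss. For arbitrary Lipschitz losses with a subanalytic population risk and $\theta\le1$, stochastic gradient descent (SGD) with annealed noise attains this rate up to logarithms in $\widetilde{\mathcal O}(n^4)$ iterations. This covers deep ReLU networks with piecewise polynomial data. For infinitely differentiable losses with an analytic risk, plain SGD and Nesterov's accelerated gradient (NAG) attain it without logarithms once they pass below the spurious critical values of the risk. They then generalize at least as well as the global empirical minimizer, to first order. A matching lower bound holds instance by instance for every learner.
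\end{abstract}

\section{Introduction}
Many learning tasks ask for a minimizer of a population risk
\[
F(\w):=\E_{z\sim P}[f(\w;z)],\qquad \w\in\W\subset\R^d,
\]
given only an i.i.d.\ sample $S=\{z_1,\dots,z_n\}$. In practice one runs a stochastic gradient method for many passes on the empirical risk $F_S(\w):=\frac1n\sum_{i}f(\w;z_i)$. The \emph{learning rate} is the speed at which the excess risk $F(\w)-F^*$ of the output decays with $n$, where $F^*=\min_\W F$.

Li, Tang and Liu \cite{li} prove rates of order $F^*/n+1/n^2$ for SGD and NAG when $F$ satisfies the PL condition $\|\nabla F\|^2\ge2\mu(F-F^*)$. Their last-iterate bounds also require it of $F_S$. They observe fast rates on neural networks, and they ask how far the assumptions can be relaxed. The question matters because PL fails as soon as a model has redundant layers. For the predictor $w_1w_2x$ and pure-noise labels, the excess risk is proportional to $(w_1w_2)^2$. Near such a singular minimizer, $\|\nabla F\|$ can fall below the sampling error $n^{-1/2}$ while the excess risk is still far above $1/n$.

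We show that curvature can be dropped. The rate is decided by the Bernstein exponent $\theta$, which compares the variance of the excess loss with its mean.
\begin{itemize}
\item For merely Lipschitz losses, SGD with annealed Gaussian noise has excess risk $\widetilde{\mathcal O}((d/n)^{1/(2-\theta)})$ for $\theta\le1$. The only geometric input is a functional inequality, which we prove for every subanalytic risk (Theorems \ref{t:shell} and \ref{t:noisy}).
\item For infinitely differentiable losses, no added noise is needed. Every stationary point of $F_S$ below the spurious critical values of $F$ has excess risk $\mathcal O(n^{-1/(2-\theta)})$. So do all late iterates of SGD and NAG in that region (Theorems \ref{t:stat} and \ref{t:sgd}). Misspecified models and rates faster than $1/n$ are included.
\item No learner improves these exponents, even if it knows $P$ up to $\chi^2$-divergence $1/n$ (Theorem \ref{t:lower}).
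\end{itemize}

\textbf{Organization.} Section \ref{s:rel} reviews earlier work and Section \ref{s:pre} lists the assumptions. Section \ref{s:main} states the results, Section \ref{s:ex} gives examples, and Section \ref{s:con} concludes. The appendices contain the proofs.

\section{Related Work}\label{s:rel}
Three lines of research bear on our results.

\textbf{Fast Rates under Curvature.}
Uniform convergence of gradients \cite{mei,foster,xu,li} and algorithmic stability \cite{zhu} give fast rates under PL or nondegenerate Hessians. Flat minimizers are treated in \cite{ho,ren}, assuming power laws in the distance to a single optimum. For the \emph{global} empirical risk minimizer (ERM), it is classical that the Bernstein condition gives the rate $\widetilde{\mathcal O}((d/n)^{1/(2-\theta)})$ with no curvature \cite{bm,kolt}. That theory does not say whether a local method finds a comparable point. For nonsmooth losses, a benign population landscape need not carry over to the sample \cite{wang}.

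\textbf{Singular Learning Theory.}
Watanabe \cite{wbook} introduced resolution of singularities to learning theory and obtained $1/n$ rates for Bayes and maximum likelihood estimators in realizable analytic models. In \cite{wren} he treats Bayes learning when the variance is bounded by the mean, computes one example with rate $n^{-2/3}$, and leaves the general case open. Our Lemma \ref{l:normal} extends his standard form of the likelihood ratio. Recent work bounds the local complexity near singular minimizers \cite{muta} and studies Langevin dynamics along the zero set of an analytic potential \cite{larsson}.

\textbf{Escaping Empirical Local Minima.}
Noise can carry an algorithm over shallow minima created by sampling \cite{belloni,zhang,jin}. Zhang, Liang and Charikar \cite{zhang} use a restricted Cheeger constant, which is stable under uniformly small perturbations. Mangoubi and Vishnoi \cite{mv} use annealing to minimize a \emph{convex} function observed with an error proportional to its value. Section \ref{s:noisy} builds on both ideas.

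\section{Preliminaries}\label{s:pre}
Let $\W$ be the closed Euclidean ball of radius $R$ about the origin, and let $\Pi$ be the projection onto it. Fix a minimizer $\w^*$ of $F$, which need not be unique. Write
\begin{gather*}
\ex(\w)=F(\w)-F^*,\qquad \ex_S(\w)=F_S(\w)-F_S(\w^*),\\
\Phi(\w;z)=f(\w;z)-f(\w^*;z)-\ex(\w),\qquad V(\w)=\E\,\Phi(\w;z)^2 .
\end{gather*}
For differentiable losses, let $D_S(\w)=\operatorname{dist}(0,\nabla F_S(\w)+N_\W(\w))$, where $N_\W$ is the normal cone. In the interior this is $\|\nabla F_S(\w)\|$. Define $D(\w)$ in the same way from $F$. The zeros of $D_S$ and $D$ are the stationary points of $F_S$ and $F$.

The letters $c,c_0,c_1$ denote absolute constants. The positive constants $C,C_1,c',\kappa$, and those hidden by $\mathcal O$ and $\asymp$, may depend on the problem but not on $n$ or the iteration count. The symbol $\widetilde{\mathcal O}$ also hides logarithms. We write $u^a=\prod_iu_i^{a_i}$, $|a|=\sum_ia_i$ and $0^0=1$.

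\subsection{Assumptions on the Loss and the Risk}
\begin{assumption}[Lipschitz Continuity]\label{a:lip}
The loss is bounded on $\W$, and every $f(\cdot;z)$ is $L$-Lipschitz there.
\end{assumption}

\begin{assumption}[Subanalytic Risk]\label{a:sub}
The function $F$ is subanalytic on $\W$. That is, its graph is a linear projection of a bounded semianalytic set.
\end{assumption}
\begin{remark}
Analytic and semialgebraic functions qualify. The assumption does not restrict the Hessian, the set of minimizers, or the individual losses.
\end{remark}

\begin{assumption}[Smooth Losses]\label{a:smooth}
On a neighborhood of $\W$, the risk $F$ is real analytic and every $f(\cdot;z)$ is $C^\infty$. Each partial derivative, including that of order zero, is bounded uniformly in $(\w,z)$. The risk is not constant on $\W$.
\end{assumption}
\begin{remark}
Assumption \ref{a:smooth} implies the previous two. Its regularity conditions hold for networks built from tanh, sigmoid, GELU or softmax units, with bounded data and the square or cross-entropy loss.
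\end{remark}

\subsection{The Bernstein Exponent}
\begin{definition}
Let $v(r)=\max\{V(\w):\w\in\W,\ \ex(\w)\le r\}$. The problem has Bernstein exponent $\theta\in[0,2)$ if $v(r)\asymp r^\theta$ as $r\downarrow0$. It has exponent $2$ if $v(r)=\mathcal O(r^2)$.
\end{definition}
\begin{remark}
Thus $\theta$ is the best exponent in the Bernstein condition $V\le B\ex^\theta$ of \cite{bm}. This differs from the moment condition of the same name in \cite{li}. The exponent exists and is rational under Assumption \ref{a:smooth}, by Lemma \ref{l:normal}. The same holds when $F$ and $V$ are subanalytic, by Lemma \ref{l:cited}(c) applied to $v$.
\end{remark}

\section{Main Results}\label{s:main}
We treat Lipschitz losses first, then smooth losses, and finally the lower bound.

\subsection{Stochastic Gradient Descent with Annealed Noise}\label{s:noisy}
It is convenient to work on all of $\R^d$, in normalized units.

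\begin{assumption}[Shell Inequality]\label{a:shell}
Every $f(\cdot;z)$ is $1$-Lipschitz on $\R^d$, and $\w^*$ minimizes $F$ over $\R^d$. There are $r_0\in(0,1]$ and $H\ge1$ such that $\{\ex\le2r_0\}$ lies in the closed unit ball and
\begin{equation}\label{e:shell}
\int\varphi^2e^{-\ex/\tau}\,d\w\le H\int\|\nabla\varphi\|^2e^{-\ex/\tau}\,d\w
\end{equation}
for all $r\in(0,r_0]$, $\tau\in(0,r/(8d)]$ and $\varphi\in C_c^\infty(\Omega_r)$, where $\Omega_r=\{r/4<\ex<2r\}$.
\end{assumption}

Our first theorem shows that this assumption is automatic.

\begin{theorem}\label{t:shell}
Under Assumptions \ref{a:lip} and \ref{a:sub}, the rescaled extension
\begin{equation}\label{e:ext}
\tilde f(\w;z)=\frac{f(\Pi(2R\w);z)+L\operatorname{dist}(2R\w,\W)}{4LR}
\end{equation}
satisfies Assumption \ref{a:shell} for some $r_0$ and $H$.
\end{theorem}

Fix $\delta\in(0,1)$ and $q\in[1,d]$. Put $\Lambda=\log(4ndH/\delta)$ and $\lambda=c_0d\Lambda$. The algorithm has one stage for each $k\ge0$ with $r_k:=2^{-k}r_0>1/n$. Set
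\[
\tau_k=\frac{r_k}\lambda,\qquad t_k=\frac{4e^{4q}H\lambda}{\tau_k},\qquad
m_k=\Big\lceil\Big(\frac{18d\Lambda t_k}{\delta\tau_k}\Big)^2\Big\rceil,\qquad \eta_k=\frac{t_k}{m_k}.
\]
Stage $k$ makes $m_k$ updates
\begin{equation}\label{e:noisy}
\w\leftarrow\w-\eta_k\nabla f\big(\w+\tau_kd^{-1/2}\zeta';z_j\big)+\sqrt{2\eta_k\tau_k}\,\zeta .
\end{equation}
Each update draws a fresh uniform index $j$ and fresh standard Gaussian vectors $\zeta,\zeta'$. The gradient exists almost surely, by Rademacher's theorem.

\begin{theorem}\label{t:noisy}
Let Assumption \ref{a:shell} hold, and let $V\le B\ex^\theta$ on $\{\ex\le2r_0\}$ with $\theta\in[0,1]$. For suitable absolute constants $c_0,c_1$, define
\[
\eps=c_1\Big(\frac{Bd^3\Lambda^3}{q^2n}\Big)^{\frac1{2-\theta}}+c_1\frac{d^2\Lambda^2}{qn},
\]
and suppose $\eps\le r_0$. Start (\ref{e:noisy}) at a point $\w_{\rm in}$, which may depend on $S$. With probability at least $1-\delta$, if $\ex(\w_{\rm in})\le r_0$, then the last iterate satisfies
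\[
F(\w_{\rm out})-F^*\le4\eps .
\]
The number of iterations is at most $c\,e^{8q}H^2(d\Lambda)^8n^4/\delta^2$.
\end{theorem}

\begin{remark}
With $q=d$, the bound is $\widetilde{\mathcal O}((Bd/n)^{1/(2-\theta)}+d/n)$, the classical guarantee for the global ERM. With $q=1$, the running time is polynomial in $n,d,H$ and $1/\delta$. In both cases $H$ enters the excess risk only through a logarithm.
\end{remark}

Together, the two theorems give a guarantee with no condition on the landscape.

\begin{corollary}\label{c:global}
Let Assumptions \ref{a:lip} and \ref{a:sub} hold, let $V\le B\ex^\theta$ on $\W$ with $\theta\in[0,1]$, and fix $\delta$. Draw $n$ uniform points of $\W$, and let $\w_0$ be the one with least empirical risk. Run (\ref{e:noisy}) on $\tilde f$ from $\w_0/(2R)$ with $q=d$, $H=\log n$ and $r_0=1/\log n$. This takes $\mathcal O(n^4\log^{10}n)$ iterations. For all large $n$, with probability at least $1-2\delta$,
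\[
F(\Pi(2R\w_{\rm out}))-F^*=\mathcal O\Big(\Big(\frac{\log^3n}{n}\Big)^{\frac1{2-\theta}}\Big).
\]
\end{corollary}

\paragraph{Comparison with prior work.}
The fast rates in \cite{li,xu} need $\beta$-smooth losses, the PL condition, and $n$ of order at least $\beta^2d/\mu^2$. Theorem \ref{t:noisy} involves neither $\beta$ nor $\mu$. The analyses in \cite{zhang,jin} use a uniform bound on $|F_S-F|$, which is of order $n^{-1/2}$ and so does not give a fast rate. General mixing bounds for nonconvex Langevin dynamics \cite{rrt} are exponential in the inverse temperature, which here grows polynomially with $n$. The annealing scheme follows \cite{mv}. The new ingredient is Theorem \ref{t:shell}, which replaces convexity by a property of every subanalytic function. Exhaustive search takes $n^{\Theta(d)}$ steps, whereas our exponent $4$ does not depend on $d$. The constants in Corollary \ref{c:global} do depend on the problem and can be enormous.

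\paragraph{Theoretical insight.}
At excess risk $r$, sampling perturbs the landscape by about $\sqrt{Br^\theta d/n}$. Above the optimal rate, this is much less than $r$. A temperature between the two scales crosses the bumps caused by sampling and still does not climb out of the sublevel set. The remaining danger is a narrow passage on the way down. Theorem \ref{t:shell} shows that a subanalytic risk has no such bottleneck near its minimum value.

\subsection{Plain SGD and Nesterov's Accelerated Gradient}\label{s:plain}
Under Assumption \ref{a:smooth}, let $\theta$ be the Bernstein exponent, let $\hat\w$ be any minimizer of $F_S$ on $\W$, and put
\[
\eps_n=\Big(\frac{\log(2/\delta)}n\Big)^{\frac1{2-\theta}},\qquad
r_*=\inf\{\ex(\w):D(\w)=0,\ \ex(\w)>0\}.
\]
We set $\eps_n=0$ when $\theta=2$. If $F$ has no spurious stationary point, then $r_*=\infty$. We begin with a bound that does not depend on the algorithm.

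\begin{theorem}\label{t:stat}
Let Assumption \ref{a:smooth} hold. Then $r_*>0$, and for each $r\in(0,r_*)$ there are $C,\kappa>0$ with the following property. If $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, then with probability at least $1-\delta$, every $\w\in\W$ with $\ex(\w)\le r$ satisfies
\begin{equation}\label{e:stat}
F(\w)-F^*\le C\big(\eps_n+D_S(\w)\big).
\end{equation}
If $0<\theta<2$, it also satisfies
\begin{equation}\label{e:mirror}
\Big|F(\w)-F(\hat\w)+\frac\theta{2-\theta}\big(F_S(\w)-F_S(\hat\w)\big)\Big|\le C\big(\eps_n^{1+\kappa}+D_S(\w)\big).
\end{equation}
\end{theorem}

Now take $\gamma\in[0,1)$, stepsizes $\eta_t=\eta_1t^{-3/4}$ with any $\eta_1>0$, and independent uniform indices $j_t$. Start at any time $t_0\ge1$ from $\x_{t_0}=\w_{t_0}\in\W$, and iterate
\begin{equation}\label{e:nag}
\begin{gathered}
\y_t=\gamma\w_t+(1-\gamma)\x_t,\qquad
\x_{t+1}=\Pi\Big(\x_t-\frac{\eta_t}{1-\gamma}\nabla f(\y_t;z_{j_t})\Big),\\
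\w_{t+1}=\gamma\w_t+(1-\gamma)\x_{t+1}.
\end{gathered}
\end{equation}
For $\gamma=0$ this is projected SGD. While the projection is inactive, it is the NAG recursion of \cite{li}, with $\x_t=\w_t+\frac\gamma{1-\gamma}\mathbf m_t$ for their momentum variable $\mathbf m_t$.

\begin{theorem}\label{t:sgd}
Let Assumption \ref{a:smooth} hold and let $r\in(0,r_*)$. There are $C,\kappa>0$ such that, for $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, the following holds with probability at least $1-\delta$. If $\ex(\w_s)\le r$ at some time $s\ge\max\{t_0,C\log^2(2/\delta)\}$, then
\[
F(\w_t)-F^*\le C\big(\eps_n+t^{-1/4}\big)\qquad\text{for all }t\ge2s .
\]
If moreover $0<\theta<2$, then
\[
\frac1T\sum_{t=T}^{2T-1}F(\w_t)\le F(\hat\w)+C\big(\eps_n^{1+\kappa}+T^{-1/8}\big)\qquad\text{for all }T\ge s .
\]
\end{theorem}

\begin{remark}
When $r_*=\infty$, take $r=\max_\W\ex$. The condition on $\w_s$ is then vacuous.
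\end{remark}

\paragraph{Comparison with prior work.}
Theorem \ref{t:sgd} removes both PL conditions from the last-iterate theorems of \cite{li}, and it holds at all late times simultaneously. The price is more regularity, more iterations, and constants that we do not compute. For a fixed distribution and a nonnegative loss, the hypothesis $F^*=\mathcal O(1/n)$ of \cite{li} means $F^*=0$. In that case $\theta=2$ (Lemma \ref{l:normal}), so the stationary points in Theorem \ref{t:stat} are exact minimizers of $F$. Unlike \cite{ho,ren}, we allow any set of minimizers and assume no power law.

\paragraph{Theoretical insight.}
A bound on $\|\nabla F_S-\nabla F\|$ treats all directions alike. Our proof tests stationarity in one direction only, along which signal and noise shrink together. The resulting Euler-type identity gives (\ref{e:mirror}). It says that, among the stationary points considered, \emph{lower training error means higher test error}. To first order, the global ERM is the worst of them. For $\theta=1$, the slope $\theta/(2-\theta)$ expresses the symmetry of training and test errors known for maximum likelihood \cite{wbook}. For $\theta=1/2$, it matches the ratio $1/3$ of the Gibbs errors in the example of \cite{wren}.

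\subsection{Optimality}\label{s:opt}
Let $\mathcal Q_n$ be the set of distributions $Q$ with $dQ/dP\le2$ and $\E_P(dQ/dP-1)^2\le1/n$. Write $F_Q$ for the risk under $Q$. We use a two-point local benchmark in the spirit of \cite{cdlz}.

\begin{theorem}\label{t:lower}
Let Assumption \ref{a:lip} hold, and let the problem have Bernstein exponent $\theta$. Suppose that $\theta\le1$, or that $\theta<2$ and Assumption \ref{a:smooth} holds. There is $c'>0$ such that, for all large $n$ and every randomized learner $A$ with values in $\W$, some $Q\in\mathcal Q_n$ satisfies
\[
\mathbb P_{S\sim Q^n}\Big[F_Q(A(S))-\min_\W F_Q\ge c'n^{-\frac1{2-\theta}}\Big]\ge\frac14 .
\]
\end{theorem}

\begin{remark}
The upper bounds hold over the same class. Their proofs use the sample only through Lemmas \ref{l:values} and \ref{l:sobolev}, which allow $S\sim Q^n$ for any $Q\in\mathcal Q_n$. Moreover, $|F_Q(\w)-F_Q(\w^*)-\ex(\w)|\le\sqrt{V(\w)/n}$. Young's inequality then gives $F_Q(\w)-\min F_Q\le2\ex(\w)+Cn^{-1/(2-\theta)}$.
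\end{remark}

\paragraph{Acceleration versus generalization.}
The bounds of \cite{li} for NAG and SGD have the same order. In the setting of Theorem \ref{t:sgd}, the lower bound explains this: SGD is already optimal, so momentum cannot improve the local minimax rate.

\section{Examples}\label{s:ex}
\subsection{Neural Networks}
\textbf{ReLU networks.} Let $h(\w;x)$ be a ReLU network of any depth and width, with loss $\frac12(h-y)^2$. Let the density of $x$ and a function $m$ be polynomial on each of finitely many polytopes that partition the support. Let $y=m(x)+\xi$, with $\xi$ bounded, centered and independent of $x$.

Each activation pattern selects a polytope of inputs whose defining coefficients are polynomial in $\w$. Integrating out one input coordinate at a time shows that $F$ and $V$ are piecewise rational, hence semialgebraic. For $F$ this is known \cite{jr}. So Corollary \ref{c:global} applies.

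Suppose also that some $\w\in\W$ realizes $m$, that $F$ is not constant, and that $\E\xi^2>0$. With $\Delta=h-m$, the excess loss is $\frac12\Delta^2-\xi\Delta$. Hence $V\asymp\E\Delta^2=2\ex$ and $\theta=1$. The rate is $\widetilde{\mathcal O}(1/n)$ however redundant the network is, and Theorem \ref{t:lower} shows that this is tight up to logarithms.

\textbf{Smooth networks.} The same computation gives $\theta=1$ for realizable smooth networks with any bounded input distribution. For instance, take $h=w_1\cdots w_dx$ and $m=0$, with $d\ge2$. On the diagonal $w_i=s$ we have $\ex\asymp s^{2d}$ and $\|\nabla F\|^2\asymp s^{4d-2}$, so PL fails. However, $\langle\nabla F,\w\rangle=2d\,\ex$ gives $r_*=\infty$. Theorem \ref{t:sgd} therefore yields $\mathcal O(1/n)$ from every starting point.

\subsection{The Range of Rates and the Role of Smoothness}
Let $\W=[-1,1]$ and let $z$ be a uniform sign.

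\textbf{All rational exponents above $1/2$ occur.} For $f=1+w^a+zw^b$, with $a$ even and $0<b<a$, we have $\theta=2b/a$. The optimal rate is $n^{-a/(2a-2b)}$. The choice $(a,b)=(4,3)$ gives the rate $1/n^2$ for a fixed distribution with $F^*>0$.

\textbf{No finite order of smoothness suffices in Theorem \ref{t:stat}.} For an integer $m\ge2k+1$, the least-squares loss
\[
f(w;z)=\tfrac12\big\|w^m(\cos\tfrac1w,\sin\tfrac1w)-(z,0)\big\|^2=\tfrac12w^{2m}-zw^m\cos\tfrac1w+\tfrac12
\]
is $C^k$. Its risk is a convex polynomial, and $\theta=1$. Let $\bar z$ be the sample mean. At $w_j=1/(\pi j+\pi/2)$,
\[
F_S'(w_j)=w_j^{m-2}\big(mw_j^{m+1}-(-1)^j\bar z\big).
\]
The sign alternates once $mw_j^{m+1}<|\bar z|$, so $F_S$ has a local minimum at some $w\asymp|\bar z|^{1/(m+1)}$. With constant probability its excess risk is of order $n^{-m/(m+1)}$. The annealed method still attains $\widetilde{\mathcal O}(1/n)$ here.

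\section{Conclusion}\label{s:con}
Optimal learning rates for stochastic gradient methods do not require curvature. Smooth losses with an analytic risk allow plain SGD and NAG, and annealed noise handles Lipschitz losses with a subanalytic risk. Three questions remain open. We have no effective bounds on $H$, $r_0$ or $r_*$ for specific architectures. We do not know whether linear dependence on $d$ in Theorem \ref{t:noisy} is possible in time polynomial in $d$ and $H$. Finally, for nonsmooth losses with $\theta>1$, we obtain only the rate $\widetilde{\mathcal O}(1/n)$.

\appendix
\section{Fundamental Tools}
\subsection{Subanalytic Geometry}
We use three known facts. Parts (a) and (c) are in \cite{bier}. Part (b) is Hironaka's theorem, in the form of \cite[Theorem 2.2 and Corollary 2.3]{lin}.

\begin{lemma}\label{l:cited}
(a) A compact subanalytic set of dimension $d$ is the image of a compact $d$-dimensional analytic manifold under an analytic map.

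(b) Consider finitely many analytic functions near a point of $\R^d$, none identically zero. There is a proper analytic map from a $d$-manifold onto a neighborhood of that point with the following property. In suitable coordinates around each point of the manifold, the pulled-back functions and the Jacobian determinant are monomials times nonvanishing analytic functions.

(c) The fibers of a continuous subanalytic map on a compact set have a uniformly bounded number of connected components. A bounded subanalytic function $v\ge0$ on $[0,1]$ either vanishes for small $r>0$, or satisfies $v(r)\asymp r^\theta$ as $r\downarrow0$ for a rational $\theta\ge0$.
\end{lemma}

\begin{lemma}[Charts]\label{l:chart}
Let $\ex\ge0$ be continuous and subanalytic on a closed ball $K$. There are finitely many analytic maps $g$, each from a neighborhood of $[0,1]^d$ into $K$, such that the sets $g([0,1]^d)$ cover $K$. On $[0,1]^d$, each satisfies
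\[
|\det Dg(u)|=A'(u)u^\ell,\qquad\text{and either}\quad \ex\circ g\equiv0\quad\text{or}\quad\ex(g(u))=A(u)u^a,
\]
where $A,A'$ are positive analytic functions and $a,\ell$ are multi-indices.
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:cited}(a) to the graph of $\ex$. This gives an analytic surjection $\pi:M\to K$ for which $\ex\circ\pi$ is analytic. Discard the components of $M$ on which $\det D\pi\equiv0$. Their images have measure zero.

Near each remaining point, apply Lemma \ref{l:cited}(b) to $\det D\pi$ and $\ex\circ\pi$, omitting the latter if it vanishes identically. By the chain rule, the Jacobian of the composite map is a monomial times a nonvanishing function. By compactness and properness, finitely many closed coordinate cubes suffice. Split them into orthants, reflect, and rescale. The images form a compact subset of $K$ of full measure, so they cover $K$.
\end{proof}

\subsection{Uniform Convergence}
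In the next two lemmas $S\sim Q^n$, where $Q\in\mathcal Q_n$ is arbitrary. This includes $Q=P$.

\begin{lemma}\label{l:values}
Let the losses be $1$-Lipschitz, let $\|\w^*\|\le1$, and let $\Lambda\ge\log(4n/\delta)$. With probability at least $1-\delta/3$, for all $\|\w\|\le1$,
\[
|\ex_S(\w)-\ex(\w)|\le c\sqrt{V(\w)d\Lambda/n}+c\,d\Lambda/n .
\]
\end{lemma}
\begin{proof}
The difference $\ex_S-\ex$ is the sample mean of $\Phi$. We have $|\Phi|\le4$ and $\E_Q\Phi^2\le2V$. Cauchy--Schwarz gives $|\E_Q\Phi|\le\sqrt{V/n}$. Apply Bernstein's inequality on a $1/n$-net of the ball with at most $(3n)^d$ points. Both $\Phi$ and $\sqrt V$ are $2$-Lipschitz, so the bound extends to the whole ball.
\end{proof}

\begin{lemma}\label{l:sobolev}
Let $\psi(u;z)$ be $C^\infty$ in $u$ on a cube or ball, with each derivative bounded uniformly in $z$, and let $\E_P\psi\equiv0$. With probability at least $1-\delta$,
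\[
\Big\|\frac1n\sum_j\psi(\cdot;z_j)\Big\|_{C^1}\le Cs_n,\qquad s_n:=\sqrt{\log(2/\delta)/n}.
\]
\end{lemma}
\begin{proof}
The Sobolev Hilbert space of order $d+2$ embeds in $C^1$, and $\psi(\cdot;z)$ is uniformly bounded in it. In that norm, $\E_Q\psi$ has size at most $C/\sqrt n$. The sample mean deviates from $\E_Q\psi$ by at most $C/\sqrt n$ in expectation. McDiarmid's inequality finishes the proof.
\end{proof}

\section{Proofs for SGD with Annealed Noise}
We first prove the shell inequality. We then analyze a single stage through two lemmas, and finally combine the stages.

\subsection{Proof of Theorem \ref{t:shell}}
\begin{proof}
The loss $\tilde f$ is $1$-Lipschitz. Its excess risk, written $\ex$ in this proof, is subanalytic on the unit ball and exceeds $1/4$ outside it. Take the charts of Lemma \ref{l:chart} for the unit ball. Charts with $\ex\circ g\equiv0$ do not meet any $\Omega_r$, so we ignore them. The proof has three steps.

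\step{Step 1: Monotone coordinates.}
Choose $u_0\in(0,1]$ such that $u_0|\partial_iA|\le A$ for all charts and all $i$. If $a_i\ge1$, then $A(u)u^a$ is nondecreasing in $u_i$ on the slab $\{u_i\le u_0\}$. Choose $r_0\le1/8$ so small that $A(u)u^a<2r_0$ forces $u_i\le u_0$ for some $i$ with $a_i\ge1$. The images of these slabs then cover $\Omega_r$ for every $r\le r_0$.

\step{Step 2: One dimension.}
Fix a slab and all coordinates except $u_i$. The values $u_i\le u_0$ with $g(u)\in\Omega_r$ form an interval $I$. Suppose it is nonempty. Since $\ex=0$ at $u_i=0$, its left endpoint $\alpha$ is positive and has $\ex=r/4$. So $\varphi\circ g$ vanishes there. The ratio of the endpoints of $I$ is at most $8\max A/\min A$. Hence $|\det Dg|$ varies by a bounded factor on $I$.

Let $\omega=|\det Dg|\,e^{-\ex\circ g/\tau}$. By Step 1, $\omega(x)\le C\omega(y)$ whenever $\alpha\le y\le x$ and $x\in I$, with $C$ independent of $r$ and $\tau$. Cauchy--Schwarz and the boundedness of $\partial_ig$ give
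\[
\varphi(g(x))^2\omega(x)\le\omega(x)\int_\alpha^x|\partial_i(\varphi\circ g)|^2dy\le C\int_I\|\nabla\varphi(g(y))\|^2\omega(y)\,dy .
\]

\step{Step 3: Summation.}
Integrate over $x$ and the other coordinates, and sum over the slabs. By the area formula, the left side is at least $\int\varphi^2e^{-\ex/\tau}$. A preimage at which $\det Dg\ne0$ is isolated in its fiber, so Lemma \ref{l:cited}(c) bounds the number of such preimages. The right side is therefore at most $C\int\|\nabla\varphi\|^2e^{-\ex/\tau}$. This is (\ref{e:shell}).
\end{proof}

\subsection{Analysis of One Stage}
Condition on $S$, fix a stage, and drop the index $k$. Put $G(\w)=\E_{\zeta'}\,\ex_S(\w+\tau d^{-1/2}\zeta')$. Then
\[
|G-\ex_S|\le\tau,\qquad\|\nabla G\|\le1,\qquad\|\nabla^2G\|\le\sqrt d/\tau .
\]
The stochastic gradient in (\ref{e:noisy}) has mean $\nabla G(\w)$. Let $X$ solve $dX_u=-\nabla G(X_u)\,du+\sqrt{2\tau}\,d\mathsf B_u$, where $\mathsf B$ is a Brownian motion. The first lemma combines standard comparisons \cite{dal,das}.

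\begin{lemma}\label{l:tv}
From any common starting point, the output of the stage and $X_t$ differ by at most $\delta/(6\Lambda)$ in total variation.
\end{lemma}
\begin{proof}
Note that $\eta\le\tau/2$. First compare (\ref{e:noisy}) with the Euler scheme for $X$. Let $\Delta,\Delta'$ be independent copies of the gradient error. They are centered and have norm at most $2$. The $\chi^2$-divergence of one step from an Euler step is
\[
\E\exp\big(\eta\langle\Delta,\Delta'\rangle/(2\tau)\big)-1\le4\eta^2/\tau^2,
\]
because $e^x\le1+x+x^2$ for $|x|\le1$. By the chain rule, the relative entropy over the stage is at most $4m\eta^2/\tau^2$.

By Girsanov's theorem, the relative entropy of the interpolated Euler scheme with respect to $X$ is at most
\[
\frac{m\eta}{4\tau}\cdot\frac d{\tau^2}\,(\eta^2+2\eta\tau d)\le\frac{md^2\eta^2}{\tau^2}.
\]
Two uses of Pinsker's inequality bound the total variation by $3d\sqrt m\,\eta/\tau=3dt/(\tau\sqrt m)\le\delta/(6\Lambda)$.
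\end{proof}

\begin{lemma}\label{l:diff}
Let $c_0$ be large enough. For any starting point $X_0=\w$, each of the following fails with probability at most $\delta/(20\Lambda)$.

(a) For all $u\le t$ with $\|X_u\|\le1$, we have $G(X_u)\le G(\w)+r/16$.

(b) If $|G-\ex|\le2q\tau$ on $\Omega_r$, then $X_u\notin\Omega_r$ for some $u\le t$.
\end{lemma}
\begin{proof}
The proof has four steps.

\step{Step 1: A smooth start.}
Let $\nu=\mathcal N(\w,2\tau^2I)$, the law at time $\tau$ of the process without drift. The Girsanov density over $[0,\tau]$ has second moment at most $e^{1/2}$. So for any set $\mathcal A$ of paths, Cauchy--Schwarz and the Markov property give
\begin{equation}\label{e:warm}
\mathbb P_\w[(X_{\tau+u})_{u\ge0}\in\mathcal A]\le2\,\mathbb P_\nu[(X_u)_{u\ge0}\in\mathcal A]^{1/2}.
\end{equation}
Since $y^2/4\ge y-1$ and $\sqrt{4\pi}>e$, the density of $\nu$ at $\x$ is at most
\[
\tau^{-d}e^{-\|\x-\w\|/\tau}\le\tau^{-d}e^{-(G(\x)-G(\w))/\tau}.
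\]
The measure $e^{-G/\tau}d\x$ is invariant. Hence, under $\mathbb P_\nu$, the right side bounds the density of $X_u$ for all $u$.

\step{Step 2: The process does not climb.}
Cover $[0,t]$ by at most $2t/\tau$ intervals $[j\tau,(j+1)\tau]$. On one interval, $X$ moves by at most $\tau+\sqrt2\,\tau\lambda/64\le r/32$, except with probability
\[
\mathbb P\Big[\sup_{u\le1}\|\mathsf B_u\|>\lambda/64\Big]\le2e^{-(\lambda/64-\sqrt d)^2/2}\le e^{-\lambda/64}.
\]
If all these bounds hold and (a) fails, then some $j\ge1$ has $\|X_{j\tau}\|\le2$ and $G(X_{j\tau})\ge G(\w)+r/32$. By Step 1, this has probability at most $2(4/\tau)^{d/2}e^{-\lambda/64}$ for each $j$. So (a) fails with probability at most
\begin{equation}\label{e:fail}
6(t/\tau)(4/\tau)^{d/2}e^{-\lambda/64}.
\end{equation}

\step{Step 3: The process leaves the shell.}
As in \cite{hs}, the hypothesis of (b) transfers (\ref{e:shell}) to the weight $e^{-G/\tau}$, with constant $e^{4q}H$. The Dirichlet form of the process killed on leaving $\Omega_r$ is the closure of $\tau\int\|\nabla\varphi\|^2e^{-G/\tau}$ on $C_c^\infty(\Omega_r)$ \cite[Section 4.4]{fot}. Its semigroup at time $t-\tau$ therefore has norm at most
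\[
\exp\big(-(t-\tau)\tau/(e^{4q}H)\big)\le e^{-3\lambda}\qquad\text{on }L^2(\Omega_r,e^{-G/\tau}).
\]
The shell has volume at most $2^d$, and $G$ varies by at most $2r=2\lambda\tau$ on it. The density of $\nu$ is at most $\tau^{-d}$. By Cauchy--Schwarz, the $\mathbb P_\nu$-probability of staying in $\Omega_r$ up to time $t-\tau$ is at most
\[
\tau^{-d}\Big(\int_{\Omega_r}e^{G/\tau}\Big)^{1/2}\Big(\int_{\Omega_r}e^{-G/\tau}\Big)^{1/2}e^{-3\lambda}\le(2/\tau)^de^{-2\lambda}.
\]
By (\ref{e:warm}), the failure probability in (b) is also at most (\ref{e:fail}).

\step{Step 4: Constants.}
We have $1/\tau\le n\lambda$ and $t/\tau\le4e^{4d}Hn^2\lambda^3$. So the logarithm of (\ref{e:fail}) is at most $cd(\Lambda+\log c_0)-c_0d\Lambda/64$. For a large absolute $c_0$, this is below $-10\Lambda$, and $e^{-10\Lambda}\le\delta/(20\Lambda)$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:noisy} and Corollary \ref{c:global}}
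\begin{proof}[Proof of Theorem \ref{t:noisy}]
There are at most $2\Lambda$ stages. Work on the event of Lemma \ref{l:values}. Use Lemma \ref{l:tv} to replace every stage by its diffusion, at a total cost of $\delta/3$. We apply Lemma \ref{l:diff} at most three times per stage, at a total cost below $\delta/3$.

Take $c_1$ large in terms of $c_0$. Whenever $r_k\ge\eps$, Lemma \ref{l:values} and $V\le B\ex^\theta$ then give
\begin{equation}\label{e:close}
|\ex_S-\ex|\le q\tau_k\quad\text{and}\quad|G-\ex|\le2q\tau_k\le r_k/32\qquad\text{on }\{\ex\le2r_k\}.
\end{equation}

\step{Step 1: Stages with $r_k\ge\eps$.}
Suppose such a stage starts with $\ex\le r_k$. By Lemma \ref{l:diff}(a), $G\le r_k+3r_k/32$ while the path is in the unit ball. By (\ref{e:close}) and continuity, the path never reaches $\{\ex=2r_k\}$. By part (b), it therefore reaches $\{\ex\le r_k/4\}$. Apply (a) again from the first such time, using the strong Markov property. The stage ends with
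\[
\ex\le\frac{r_k}4+\frac{r_k}{32}+\frac{r_k}{16}+\frac{r_k}{32}\le r_{k+1}.
\]

\step{Step 2: The remaining stages.}
Let $\bar r\in[\eps,2\eps)$ be the last level handled in Step 1. After that stage, $\ex_S\le\bar r/2+\bar r/32$. While the path is in the unit ball, a later stage raises $\ex_S$ by at most $r_k/16+2\tau_k\le r_k/8$. These amounts sum to at most $\bar r/8$, so $\ex_S\le\bar r$. By (\ref{e:close}) at level $\bar r$, the path never reaches $\{\ex=2\bar r\}$. Hence $\ex(\w_{\rm out})\le4\eps$.

Finally, $m_k\le c\,e^{8q}H^2(d\Lambda)^8/(\delta^2r_k^4)$. Summing over the stages with $r_k>1/n$ gives the iteration count.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:global}]
The extension (\ref{e:ext}) inherits the Bernstein condition with the same $\theta$. Assumption \ref{a:shell} persists when $r_0$ decreases or $H$ increases. By Theorem \ref{t:shell}, it holds for large $n$ with the stated parameters. Also $\eps\le r_0$ for large $n$.

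Except with probability $e^{-c'\sqrt n}$, one of the random points lies within $n^{-1/(2d)}$ of $\w^*$. By Lemma \ref{l:values}, the selected point then has excess risk $\mathcal O(n^{-1/(2d)}+\sqrt{\log n/n})=o(r_0)$. Now apply Theorem \ref{t:noisy}. The excess risk of $\Pi(2R\w)$ under $f$ is at most $4LR$ times that of $\w$ under $\tilde f$.
\end{proof}

\section{Proofs for Plain SGD and NAG}
Assumption \ref{a:smooth} holds throughout this section. Take the charts of Lemma \ref{l:chart} for $\W$. Each image has interior points, and $F$ is analytic and nonconstant. So $\ex\circ g=Au^a$ in every chart.

\subsection{A Normal Form for the Noise}
\begin{lemma}\label{l:normal}
Each chart has a multi-index $b\le a$ such that, for almost every $z$,
\[
\Phi(g(u);z)=u^b\psi(u;z)\qquad\text{on }[0,1]^d,
\]
with $\psi$ as in Lemma \ref{l:sobolev}. The Bernstein exponent is $\theta=2\min b_i/a_i$, taken over all charts and all $i$ with $a_i>0$. If $\theta<2$, then for every small $r>0$ some $\w$ satisfies
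\begin{equation}\label{e:witness}
\ex(\w)\le r,\qquad V(\w)\ge c'r^\theta,\qquad\|\Phi(\w;\cdot)\|_{L^\infty(P)}\le C\sqrt{V(\w)} .
\end{equation}
If $f\ge0$ and $F^*=0$, then $\theta=2$.
\end{lemma}
\begin{proof}
Write $\Phi_g(u;z)=\Phi(g(u);z)$. Let $b_i$ be the largest integer in $[0,a_i]$ such that $\partial_i^k\Phi_g(u;\cdot)=0$ almost surely for all $k<b_i$ and all $u$ on the face $\{u_i=0\}$. By continuity and a countable dense set of $u$, one null set serves for all $u$.

Apply Taylor's formula with integral remainder in each variable in turn. Vanishing on a face is preserved by differentiating or rescaling the other variables. We obtain the factorization with
\[
\psi(u;z)=\int(\partial^b\Phi_g)(t_1u_1,\dots,t_du_d;z)\,\sigma(dt)
\]
for a finite measure $\sigma$ on the cube. This function is centered and has uniformly bounded derivatives.

Let $\theta=2\min b_i/a_i$. Then $u^b\le(u^a)^{\theta/2}$, so $V\le C\ex^\theta$. Suppose $\theta<2$, and take a chart and an index attaining the minimum. Since $b_i<a_i$, the function $\phi=\partial_i^{b_i}\Phi_g(u^\circ;\cdot)/b_i!$ is nonzero in $L^2(P)$ at some point $u^\circ$ of the face. By continuity, we may take the other coordinates of $u^\circ$ positive. Along the curve $s\mapsto g(u^\circ+se_i)$,
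\[
\ex\asymp s^{a_i},\qquad\Phi=s^{b_i}\big(\phi+\mathcal O(s)\big)\quad\text{in }L^\infty(P).
\]
This gives (\ref{e:witness}), and hence $v(r)\asymp r^\theta$.

If $f\ge0$ and $F^*=0$, then $\E|\Phi|\le2\ex$. At a point satisfying (\ref{e:witness}), we would get $V\le2\ex\|\Phi\|_\infty\le Cr\sqrt V$. This contradicts $V\ge c'r^\theta$ for $\theta<2$ and small $r$.
\end{proof}

\subsection{Proof of Theorem \ref{t:stat}}
\begin{proof}
In each chart put $\xi(u)=-\frac1n\sum_j\psi(u;z_j)$. By Lemma \ref{l:sobolev} and a union bound, with probability at least $1-\delta$ we have $\|\xi\|_{C^1}\le Cs_n$ in every chart and $\|F_S-F\|_{C^1(\W)}\le Cs_n$. The condition on $n$ makes $s_n$ as small as needed. At $\w=g(u)$, write $N=\ex-\ex_S=u^b\xi(u)$. Then
\begin{equation}\label{e:noise}
|N|\le Cs_nu^b\le Cs_n\ex^{\theta/2}\le\tfrac12\ex+C\eps_n .
\end{equation}
The last step uses Young's inequality if $\theta<2$, and the smallness of $s_n$ if $\theta=2$. The rest of the proof has three steps.

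\step{Step 1: An Euler-type identity.}
The map $g$ sends a neighborhood of the cube into $\W$. So $\partial_ig(u)$ is orthogonal to $N_\W(\w)$, and $|\partial_i(F_S\circ g)|\le CD_S(\w)$. On the other hand,
\[
u_i\partial_i(F_S\circ g)=a_i\ex-b_iN+u_i\big(u^a\partial_iA-u^b\partial_i\xi\big).
\]
Therefore
\begin{equation}\label{e:euler}
|a_i\ex-b_iN|\le CD_S+Cu_i\big(\ex+s_nu^b\big).
\end{equation}
Suppose $\ex(\w)\le r_1$, where $r_1$ is a small constant. Then $a\ne0$. Choose $i$ to minimize $u_i$ among the indices with $a_i>0$. This gives $u_i\le C\ex^{1/|a|}$.

\step{Step 2: Proof of (\ref{e:stat}).}
For small $r_1$, the factor $Cu_i$ in (\ref{e:euler}) is at most $1/2$. Hence $\ex\le CD_S+Cs_n\ex^{\theta/2}$. Absorbing the last term as in (\ref{e:noise}) gives (\ref{e:stat}) on $\{\ex\le r_1\}$. The same computation for $F$, with no noise term, gives $\ex\le CD$ there. So $r_*\ge r_1>0$.

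On the compact set $\{r_1\le\ex\le r\}$, the function $D$ is positive and lower semicontinuous, hence at least some $c'>0$. Since $|D_S-D|\le Cs_n$, we have $D_S\ge c'/2$ there. Enlarging $C$ gives (\ref{e:stat}) on this set too.

\step{Step 3: Proof of (\ref{e:mirror}).}
Let $0<\theta<2$. We claim that
\begin{equation}\label{e:claim}
|\ex-\tfrac\theta2N|\le C(D_S+\eps_n^{1+\kappa})\qquad\text{on }\{\ex\le r\}.
\end{equation}
If $D_S\ge\eps_n$, this follows from (\ref{e:stat}) and (\ref{e:noise}). Otherwise $\ex\le C\eps_n\le r_1$. Since $s_n\eps_n^{\theta/2}=\eps_n$, we also have $s_nu^b\le C\eps_n$. With the index of Step 1, (\ref{e:euler}) becomes
\[
|a_i\ex-b_iN|\le CD_S+C\eps_n^{1+1/|a|}.
\]
If $b_i=\theta a_i/2$, this is the claim. Otherwise $e:=b_i-\theta a_i/2>0$, and
\[
|N|\le Cs_n\ex^{\theta/2}u_i^{e}\le C\eps_n^{1+e/|a|}.
\]
The two displays again give the claim. There are finitely many charts and indices, so one $\kappa>0$ serves for all.

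Since $N=\ex-\ex_S$, (\ref{e:claim}) says that $|\ex+\frac\theta{2-\theta}\ex_S|\le C(D_S+\eps_n^{1+\kappa})$. This applies to $\hat\w$, because $D_S(\hat\w)=0$ and $\ex(\hat\w)\le Cs_n\le r$. Subtracting the estimates at $\w$ and $\hat\w$ gives (\ref{e:mirror}).
\end{proof}

\subsection{Optimization Error of SGD and NAG}
The next lemma adapts the Moreau envelope argument of \cite{dd}. Let $L$ and $\beta>0$ bound the gradients and Hessians of the losses on $\W$.

\begin{lemma}\label{l:opt}
Given $S$, the following holds with probability at least $1-\delta/2$. For every integer $T\ge\max\{t_0,\log^2(2/\delta)\}$, there are points $\hat\x_T,\dots,\hat\x_{2T}\in\W$ with $\|\hat\x_i-\w_i\|\le CT^{-1/4}$ such that, for $T\le i\le t\le2T$,
\[
F_S(\hat\x_t)+c'T^{-3/4}\sum_{j=i}^{t-1}D_S(\hat\x_j)^2\le F_S(\hat\x_i)+CT^{-1/4}.
\]
\end{lemma}
\begin{proof}
Put $\alpha_t=\eta_t/(1-\gamma)$. We have $\w_{t+1}-\x_{t+1}=\gamma(\w_t-\x_{t+1})$, and $\alpha_i\le(1+t-i)\alpha_t$ for $i\le t$. Hence
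\[
\|\y_t-\x_t\|\le\|\w_t-\x_t\|\le L\sum_{i<t}\gamma^{t-i}\alpha_i\le C\alpha_t .
\]

\step{Step 1: The envelope.}
Fix $T$, let $\nu=2\beta T^{1/4}$, and define $M(\x)=\min_{\mathbf u\in\W}\{F_S(\mathbf u)+\frac\nu2\|\mathbf u-\x\|^2\}$. Let $\hat\x_t$ be the minimizer for $\x_t$, and put $\mathbf p_t=\nu(\x_t-\hat\x_t)$. Optimality gives $\mathbf p_t-\nabla F_S(\hat\x_t)\in N_\W(\hat\x_t)$. It follows that
\[
D_S(\hat\x_t)\le\|\mathbf p_t\|,\qquad\|\mathbf p_t\|^2\le\langle\nabla F_S(\hat\x_t),\mathbf p_t\rangle,\qquad\|\mathbf p_t\|\le L .
\]
So both $\|\hat\x_t-\w_t\|$ and $|M(\x_t)-F_S(\hat\x_t)|$ are at most $CT^{-1/4}$. Smoothness and $\nu\ge2\beta$ give $\langle\nabla F_S(\y_t),\mathbf p_t\rangle\ge\frac12\|\mathbf p_t\|^2-C\alpha_t$. Test the definition of $M(\x_{t+1})$ with $\hat\x_t$, and use that $\Pi$ is nonexpansive. This yields
\[
M(\x_{t+1})\le M(\x_t)-\tfrac12\alpha_t\|\mathbf p_t\|^2+Y_t+C\nu\alpha_t^2,
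\]
where $Y_t=\alpha_t\langle\mathbf p_t,\nabla F_S(\y_t)-\nabla f(\y_t;z_{j_t})\rangle$.

\step{Step 2: The martingale.}
Given the past, $Y_t$ is centered and lies in an interval of length $2L\alpha_t\|\mathbf p_t\|$. Apply Hoeffding's lemma with parameter $1/(2L^2\alpha_T)$, followed by Markov's inequality. For fixed $i<t$, with probability at least $1-\delta/(4T^4)$,
\[
\sum_{j=i}^{t-1}Y_j\le\frac14\sum_{j=i}^{t-1}\alpha_j\|\mathbf p_j\|^2+2L^2\alpha_T\log\frac{4T^4}\delta .
\]
There are at most $T^2$ such pairs for each $T$, so the total failure probability is below $\delta/2$. For $T\ge\log^2(2/\delta)$, the last term is at most $CT^{-1/4}$. So is $\sum_{j=T}^{2T}\nu\alpha_j^2$. Summing the inequality of Step 1 proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:sgd}}
\begin{proof}
Fix $r'\in(r,r_*)$. Work on the event of Lemma \ref{l:opt} and on the event in the proof of Theorem \ref{t:stat}, taken with $r'$ and $\delta/2$. The proof has three steps.

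\step{Step 1: The iterates stay low.}
Apply Lemma \ref{l:opt} with $T=s,2s,4s,\dots$ and sum the geometric series. This gives $F_S(\w_t)\le F_S(\w_s)+Cs^{-1/4}$ for all $t\ge s$. So for every $T\ge s$, the points of the lemma satisfy $\ex(\hat\x_i)\le r+C(s_n+s^{-1/4})\le r'$. Theorem \ref{t:stat} applies to all of them.

\step{Step 2: The last iterate.}
Let $t\ge2s$ and $T=\lceil t/2\rceil$, so that $t-T\ge T/2$. By (\ref{e:stat}) and (\ref{e:noise}), there is $C_1$ with
\[
U_i:=\ex_S(\hat\x_i)-C_1\eps_n\le C_1D_S(\hat\x_i).
\]
With the constants of Lemma \ref{l:opt}, define for $T\le i\le t$
\[
Z_i=U_t-CT^{-1/4}+c'T^{-3/4}\sum_{j=i}^{t-1}D_S(\hat\x_j)^2 .
\]
The lemma gives $Z_i\le U_i$. Suppose $Z_t>0$. Then $Z_i\ge Z_{i+1}>0$, and
\[
Z_i-Z_{i+1}=c'T^{-3/4}D_S(\hat\x_i)^2\ge c'C_1^{-2}T^{-3/4}Z_iZ_{i+1}.
\]
Divide by $Z_iZ_{i+1}$ and sum over $i$ to get $1/Z_t\ge c'C_1^{-2}T^{1/4}/2$. Whatever the sign of $Z_t$, it follows that $\ex_S(\hat\x_t)\le C(\eps_n+t^{-1/4})$. By (\ref{e:noise}), the same bound holds for $\ex(\hat\x_t)$, and hence for $\ex(\w_t)$.

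\step{Step 3: The average.}
Take $i=T$ and $t=2T$ in Lemma \ref{l:opt}. Since $F_S$ is bounded, the average of $D_S(\hat\x_j)^2$ over $T\le j<2T$ is at most $CT^{-1/4}$. So the average of $D_S(\hat\x_j)$ is at most $CT^{-1/8}$. Since $F_S(\hat\x_j)\ge F_S(\hat\w)$, inequality (\ref{e:mirror}) gives
\[
F(\hat\x_j)\le F(\hat\w)+C\big(\eps_n^{1+\kappa}+D_S(\hat\x_j)\big).
\]
Average over $j$ and use $\|\hat\x_j-\w_j\|\le CT^{-1/4}$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}
\begin{proof}
Let $p=1/(2-\theta)$ and $r=\omega n^{-p}$, where $\omega>0$ is a small constant. For large $n$, choose $\w_n$ with $\ex(\w_n)\le r$ and $V(\w_n)\ge c'r^\theta$. Under Assumption \ref{a:smooth}, choose it as in (\ref{e:witness}). Put
\[
\phi(z)=\frac{\Phi(\w_n;z)}{4\sqrt{nV(\w_n)}},\qquad\text{so that}\qquad\E\phi=0,\quad\E\phi^2=\frac1{16n}.
\]
The proof has three steps.

\step{Step 1: Two alternatives.}
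We claim that $\|\phi\|_{L^\infty(P)}\to0$. Under Assumption \ref{a:smooth}, this follows from (\ref{e:witness}). If $\theta<1$, then $\Phi$ is bounded and $nV(\w_n)\to\infty$. If $\theta=1$, then $nV(\w_n)\ge c'\omega$, and $V$ vanishes at every minimizer of $F$. In this case compactness gives
\[
\|\Phi(\w_n;\cdot)\|_\infty\le2L\operatorname{dist}(\w_n,\operatorname{argmin}F)\to0 .
\]
So $Q_\pm=(1\pm\phi)P$ belong to $\mathcal Q_n$ for large $n$.

\step{Step 2: No point suits both.}
Let $F_\pm$ be the two risks. Since $F_++F_-=2F\ge2F^*$, every $\w\in\W$ satisfies
\begin{align*}
(F_+(\w)-\min F_+)+(F_-(\w)-\min F_-)&\ge2F^*-F_+(\w^*)-F_-(\w_n)\\
&=\tfrac14\sqrt{V(\w_n)/n}-\ex(\w_n)\\
&\ge\big(\tfrac14\sqrt{c'}\,\omega^{\theta/2}-\omega\big)n^{-p}.
\end{align*}
Because $\theta<2$, a small enough $\omega$ makes the right side at least $2\omega n^{-p}$.

\step{Step 3: Testing.}
The Hellinger affinity of $Q_+^n$ and $Q_-^n$ is $(\E\sqrt{1-\phi^2})^n\ge(1-\frac1{16n})^n\ge\frac{15}{16}$. Their total variation distance is thus at most $\sqrt{1-(15/16)^2}<\frac12$. By Step 2, every output has excess risk at least $\omega n^{-p}$ under one of the two distributions. The two failure probabilities therefore sum to at least $\frac12$, and one of them is at least $\frac14$.
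\end{proof}

\end{document}
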